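# How Many Constraints Must Be Designed Together? Helly-Type Theorems for Viability Under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many convex constraints must be considered at a time in order to recover the maximal viability kernel, up to a small increase in control authority. Consider a double integrator whose compact convex control set contains zero. We show that if every $O(\varepsilon^{-3/2})$ linear inequalities implied by the constraints can be maintained together from a given state, then all position constraints can be maintained exactly once the input and velocity limits are enlarged by a fraction $\varepsilon$. This count is independent of the dimension and of the number and geometry of the constraints. An example with box inputs shows that the exponent $3/2$ is optimal. For bounded position sets and systems that can stop, we also design sets group-by-group whose intersection is a near-maximal viability domain, up to a chosen reaction time. For integrator chains of order three or more, the required group size is instead exponential in the dimension, even if any constant factor of extra authority is allowed. Finally, we give a finite-horizon, dimension-dependent bound for fully actuated nonlinear second-order systems.

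## I. Introduction

A Control Barrier Function (CBF) certifies that a set of safe states can be rendered forward invariant with the available inputs [2]. Such a set is called a viability domain, and the largest one is the viability kernel. CBFs are usually designed for one constraint at a time. Under input bounds, however, constraints that can each be maintained separately may be impossible to maintain together.

Breeden and Panagou [1] proposed to avoid all-at-once design by holding some control authority in reserve. They give conditions under which CBFs designed for a reduced control set are jointly feasible, provided that the CBFs are non-interfering. For Euclidean input bounds in $\mathbb R^m$, the reduction is by a factor $\sqrt m$. Interfering CBFs are treated by an iterative algorithm, whose relation to the viability kernel is left open. Their approach raises a basic question: how much authority must be reserved if only $k$ constraints are ever examined together?

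Other works study joint feasibility for specified CBFs or for structured constraints [3]–[6], construct viability domains for linear position constraints [7], or share one backup controller among all constraints [8]. In reachability analysis, high-dimensional problems are approximated through low-dimensional projections [9], which are exact under structural assumptions [10]. To our knowledge, these works do not quantify the tradeoff between group size and control authority.

The closest mathematical results are the finiteness principles for smooth and Lipschitz selections [11]–[13]. In those results, the number of conditions checked together depends on the dimension, and a dimension-dependent factor is lost. Fefferman [14] obtained a factor $1+\varepsilon$ for interpolation of prescribed derivatives. Dimension-free Helly theorems in Euclidean space [15] produce a point near every set, whereas safety requires exact containment.

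This paper makes three contributions, all for convex constraints and without a non-interference assumption.

1. For double integrators, the optimal dimension-free group size is $\Theta(\varepsilon^{-3/2})$, where groups consist of implied linear inequalities (Theorems 1–2). This is our main result.
2. Under a boundedness assumption, groups whose size is logarithmic in a ratio of time scales produce a near-maximal viability domain. For polyhedral data, its CBFs are jointly feasible (Theorem 3).
3. For integrator chains of order $r\ge3$ in dimension $m\ge 3$, the group size needed for any finite loss lies between $(r+1)^{m-2}$ and $2^{rm}$ (Theorem 4). The upper bound is deduced from [11], [12].

Section IV applies the method to nonlinear dynamics on a finite horizon.

## II. Preliminaries

### A. Notations

Let $[N]=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$. For a convex set $\mathcal X$, let
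$$\mathcal X_\varepsilon\triangleq\mathcal X+\varepsilon(\mathcal X-\mathcal X).$$
If $\mathcal X=-\mathcal X$, then $\mathcal X_\varepsilon=(1+2\varepsilon)\mathcal X$.

Given increasing times $t_i$ and values $p_i$, denote the change of slope at $t_i$ by
$$\langle p\rangle_i\triangleq\frac{p_{i+1}-p_i}{t_{i+1}-t_i}-\frac{p_i-p_{i-1}}{t_i-t_{i-1}}.$$
Let $\phi_i$ be the piecewise linear function equal to 1 at $t_i$ and 0 at the other grid times. If $p_i=p(t_i)$, where the second derivative of $p$ is a measure, then integration by parts gives
$$\langle p\rangle_i=\int\phi_i\,\ddot p,\qquad \int\phi_i=\frac{t_{i+1}-t_{i-1}}2.\tag{1}$$

### B. Model

Except in Sections III-D and IV, we consider
$$\dot q=v,\qquad\dot v=u,\qquad x=(q,v)\in\mathbb R^{2m}.\tag{2}$$
As in [1], the control set $\mathcal U\subset\mathbb R^m$ is compact, convex, and contains zero. A trajectory is *admissible* if its input is measurable and takes values in $\mathcal U$.

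### C. Safety Definitions

The *given constraints* are $\kappa_i(q)\le0$ and $\eta_j(v)\le0$, for any number of convex functions $\kappa_i,\eta_j:\mathbb R^m\to\mathbb R$. They define the safe set $\mathcal S=\mathcal Q\times\mathcal V$, which we assume is nonempty. It need not be bounded or have an interior.

**Definition 1.** The *viability kernel* $\mathrm{Viab}(\mathcal X,\mathcal U)$ is the set of states from which some admissible trajectory stays in $\mathcal X$ for all $t\ge0$. A set equal to its own kernel is a *viability domain*.

**Definition 2.** An *implied constraint* is an inequality $a\cdot q\le b$ valid on $\mathcal Q$, or an inequality $a\cdot v\le b$ valid on $\mathcal V$. A *$k$-group* is a set of states $\mathcal P\supseteq\mathcal S$ defined by at most $k$ implied constraints. Let
$$\mathcal A_k\triangleq\bigcap_{k\text{-groups }\mathcal P}\mathrm{Viab}(\mathcal P,\mathcal U).$$
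Define $\mathcal B_k$ in the same way, using given constraints in place of implied constraints.

Both $\mathcal A_k$ and $\mathcal B_k$ contain $\mathrm{Viab}(\mathcal S,\mathcal U)$. If one designs any viability domain inside each group, then the intersection of these domains lies in $\mathcal A_k$ (respectively $\mathcal B_k$).

**Problem 1.** Find the least $k$ that guarantees $\mathcal A_k\subseteq\mathrm{Viab}(\mathcal Q\times\mathcal V_\varepsilon,\mathcal U_\varepsilon)$ for all $m$, $\mathcal S$, and $\mathcal U$.

Note that Problem 1 allows no relaxation of the position constraints.

### D. Motivating Example

**Example 1** (from [1]). Let $\mathcal U=[-1,1]^2$, $\kappa_{1,2}(q)=q_1\pm\mu q_2$ with $\mu>0$, and $x_0=(-\frac1{2(1+\mu)},0,1,0)$. Either constraint can be maintained alone, so $x_0\in\mathcal B_1$. The implied constraint $q_1\le0$ requires a deceleration of $1+\mu$, which is unbounded as $\mu$ grows. Thus no fixed reserve suffices when the given constraints are checked one at a time.

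## III. Methodology

We solve Problem 1 up to a constant factor in Sections III-A and III-B. Section III-C constructs a viability domain from groups, and Section III-D treats higher relative degree.

### A. When Constraints Are Checked in Groups

The first step exchanges a few constraints at all times for all constraints at a few times.

**Lemma 1.** *Let $0=s_0<s_1<\dots<s_\nu$, and let $x_0$ belong to $\mathcal A_{2\nu}$ or to $\mathcal B_{m\nu+1}$. Then some admissible trajectory from $x_0$ satisfies*
$$q(s_i)\in\mathcal Q,\qquad \bar v_i\triangleq\frac{q(s_i)-q(s_{i-1})}{s_i-s_{i-1}}\in\mathcal V,\qquad i\in[\nu].$$

*Proof.* Let $\mathcal R$ be the set of tuples $(q(s_i),\bar v_i)_{i\in[\nu]}$ produced by admissible trajectories from $x_0$. It is the continuous affine image of a weak-$*$ compact convex set of inputs, so it is compact and convex.

Let $x_0\in\mathcal A_{2\nu}$, and suppose $\mathcal R\cap\mathcal S^\nu=\emptyset$. Strict separation gives vectors $a_i,b_i$ such that, everywhere on $\mathcal R$,
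$$\sum_i\big(a_i\cdot q(s_i)+b_i\cdot\bar v_i\big)>\sum_i\Big(\sup_{z\in\mathcal Q}a_i\cdot z+\sup_{z\in\mathcal V}b_i\cdot z\Big).$$
The suprema define $2\nu$ implied constraints. Some admissible trajectory satisfies all of them at all times. Since $\bar v_i$ is an average of its velocities, this trajectory contradicts the displayed inequality.

Now let $x_0\in\mathcal B_{m\nu+1}$. The positions determine the $\bar v_i$, so $\mathcal R$ has affine dimension at most $m\nu$. Each given constraint, imposed for all $i$, defines a compact convex subset of $\mathcal R$. Any $m\nu+1$ of these subsets intersect, so all of them intersect by Helly's theorem. ∎

Next we turn safe samples into a safe arc. Given $\beta\in(0,1)$ and $t_0>0$, let
$$\theta=\frac{1+\beta}{1-\beta},\qquad t_i=t_0\theta^i,\qquad \omega=\frac{2\beta}{1-\beta^2},\qquad I_i=[(1-\beta)t_i,(1+\beta)t_i].\tag{3}$$
The intervals $I_i$, $i\in\mathbb Z$, cover $(0,\infty)$ with disjoint interiors, and $\int\phi_i=\omega t_i$.

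Let $\ell$ be the piecewise linear interpolant of points $(t_i,p_i)$. Its *rounding* $\gamma$ is defined on $I_i$ as the quadratic that agrees with $\ell$ in value and slope at the left endpoint and has
$$\ddot\gamma=\frac{\langle p\rangle_i}{2\beta t_i}.\tag{4}$$
This is Schoenberg's quadratic spline approximation [16].

**Lemma 2.** *The rounding is continuously differentiable. For $t\in I_i$, the point $(t,\gamma(t))$ is a convex combination of the points $(t_l,p_l)$ with $|l-i|\le1$, and $\dot\gamma(t)$ is a convex combination of the two slopes of $\ell$ at $t_i$. If the $p_i$ are samples of an admissible trajectory from $x_0$, then $\gamma$ starts from $x_0$ and $\ddot\gamma\in\mathcal U/(1-\beta^2)$.*

*Proof.* Since $t_i$ is the midpoint of $I_i$, integrating (4) shows that $\gamma$ also agrees with $\ell$ in value and slope at the right endpoint. The graph of $\gamma$ over $I_i$ is therefore the quadratic Bézier curve with control points at its two ends and at $(t_i,p_i)$. This proves the first two statements. They imply $(\gamma,\dot\gamma)\to x_0$ as $t\to0$, and the acceleration bound follows from (1) and (4). ∎

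Infinitely many grid times accumulate at $0$ and at $\infty$, so Lemma 1 handles only a window of them at once. We join the windows with weights that vary slowly in $\log t$, in the spirit of the gentle partitions of unity in [14].

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $k\ge60\,\varepsilon^{-3/2}$. For the system (2),*
$$\mathrm{Viab}(\mathcal S,\mathcal U)\subseteq\mathcal A_k\subseteq\mathrm{Viab}(\mathcal Q\times\mathcal V_\varepsilon,\mathcal U_\varepsilon).$$
*The same inclusions hold for $\mathcal B_k$ if $k\ge30\,m\,\varepsilon^{-3/2}$.*

*Proof.* Only the second inclusion needs proof. Fix $x_0=(q_0,v_0)$ in the middle set. Use the grid (3) with $t_0=1$ and $\beta=\sqrt\varepsilon/2$, and let
$$n=\lceil12\,\varepsilon^{-3/2}\rceil,\qquad L=n\log\theta\ge2\beta n\ge12/\varepsilon.$$

For each $j\in\mathbb Z$, apply Lemma 1 to the times $t_i$ with $|i-jn|\le n+1$. This is permitted because their number is $\nu=2n+3\le29\,\varepsilon^{-3/2}$. By convexity of $\mathcal V$, the resulting trajectory also satisfies $q(t_i)\in q_0+t_i\mathcal V$ at these times.

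Sample this trajectory on the whole grid, and let $\gamma_j$ be the rounding. By Lemma 2, $\gamma_j$ starts from $x_0$, has acceleration in $\mathcal U/(1-\beta^2)$, and satisfies
$$\gamma_j(t)\in\mathcal Q\cap(q_0+t\mathcal V),\quad\dot\gamma_j(t)\in\mathcal V,\qquad t\in[t_{(j-1)n},t_{(j+1)n}].\tag{5}$$

On $[t_{jn},t_{(j+1)n}]$, define
$$\gamma=(1-\chi)\gamma_j+\chi\gamma_{j+1},\qquad\chi(t)=\psi\Big(\frac{\log(t/t_{jn})}L\Big),\tag{6}$$
where $\psi(s)=3s^2-2s^3$. On $[0,1]$ we have $0\le\psi'\le3/2$ and $|\psi''|\le6$. Since $L\ge12$, it follows that
$$0\le\dot\chi\le\frac3{2Lt},\qquad|\ddot\chi|\le\frac2{Lt^2}.\tag{7}$$
Also, $\dot\chi$ vanishes at both endpoints, so the pieces join to form a continuously differentiable curve. With $d=\gamma_{j+1}-\gamma_j$,
$$\begin{aligned}\dot\gamma&=(1-\chi)\dot\gamma_j+\chi\dot\gamma_{j+1}+\dot\chi d,\\ \ddot\gamma&=(1-\chi)\ddot\gamma_j+\chi\ddot\gamma_{j+1}+2\dot\chi\dot d+\ddot\chi d.\end{aligned}\tag{8}$$

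By (5) and (6), $\gamma\in\mathcal Q$. By (5), $d\in t(\mathcal V-\mathcal V)$, so (7) and (8) give $\dot\gamma\in\mathcal V_\varepsilon$.

Since $\gamma_j$ and $\gamma_{j+1}$ have the same initial state,
$$\dot d\in\frac{t\,(\mathcal U-\mathcal U)}{1-\beta^2},\qquad d\in\frac{t^2(\mathcal U-\mathcal U)}{2(1-\beta^2)}.$$
In particular $\dot\chi d\to0$ as $t\to0$, so $\gamma$ starts from $x_0$. Finally, $0\in\mathcal U$ implies $\mathcal U\subseteq\mathcal U-\mathcal U$. Hence, almost everywhere,
$$\ddot\gamma\in\frac{\mathcal U+\frac4L(\mathcal U-\mathcal U)}{1-\beta^2}\subseteq\mathcal U+\frac{\beta^2+4/L}{1-\beta^2}(\mathcal U-\mathcal U).$$
The last coefficient is at most $(\varepsilon/4+\varepsilon/3)/(3/4)<\varepsilon$. ∎

**Remark 1.** Suppose $\mathcal V=\mathbb R^m$. A $k$-group has the form $Aq\le b$, and its kernel is determined by the system $\ddot y\in A\mathcal U$ with $y=Aq\in\mathbb R^k$. Theorem 1 thus approximates the kernel in any dimension by an intersection of preimages of kernels whose dimension depends only on $\varepsilon$. It bounds the size of each subproblem, but not the number of subproblems.

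### B. When the Groups Are Too Small

The preceding proof uses about $\varepsilon^{-1/2}$ samples per unit of $\log t$, over windows of length about $\varepsilon^{-1}$. We now show that the product of these two costs is unavoidable. The safe set will be a set of convex sequences, chosen so that any small selection of its constraints can be repaired, but not all of them.

**Theorem 2.** *Let $\varepsilon\in(0,10^{-3}]$, $m=\lceil9\varepsilon^{-2}\rceil+2$, $\mathcal U=[-1,1]^m$, and $\mathcal V=\mathbb R^m$. There exist a polyhedron $\mathcal Q$ and a state $x_0$ such that $x_0\in\mathcal A_k$ for every $k\le\varepsilon^{-3/2}/700$, but $x_0\notin\mathrm{Viab}(\mathcal S,(1+\varepsilon)\mathcal U)$.*

*Proof.* Let $N=m-2$, and use (3) with $t_0=1$ and $\beta=\frac32\sqrt\varepsilon$, so that $\theta<1.1$. Set
$$c=\frac{\omega\beta^2}2=\frac98\varepsilon\omega,\qquad\sigma=\frac1{200}.$$
Then $c=\beta^3/(1-\beta^2)<3.4\,\varepsilon^{3/2}$, so $kc\le\sigma$.

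*Step 1: The safe set.* Index the coordinates by $j=0,\dots,N+1$, and write $Y_j=q_j/t_j$. The input bound becomes $|\ddot Y_j|\le1/t_j$. Regarding $Y_j$ as a value attached to the grid time $t_j$, define
$$\mathcal Q=\{q\mid\langle Y\rangle_i\ge c,\ i\in[N]\}.$$
The map $Y\mapsto(\langle Y\rangle_i)_{i\in[N]}$ is onto. We may therefore choose $x_0$ with $\langle Y(0)\rangle_i=\omega$ and $\langle\dot Y(0)\rangle_i=-2\omega/t_i$.

Let $Y^0$ be the trajectory with constant input $(1,\dots,1)$. The sequence $(1/t_j)_j$ has change of slope $2\omega/t_i^2$ at $t_i$, so
$$\langle Y^0(t)\rangle_i=\omega(t/t_i-1)^2.\tag{9}$$
Thus $Y^0$ violates constraint $i$ briefly, near time $t_i$.

*Step 2: Repairing $k$ constraints.* Define $\zeta,\Phi:[0,\infty)\to\mathbb R$ to have zero value and slope at $0$, with

- $\zeta''=16$ on $(0,\frac14)$ and $\zeta''=-16$ on $(\frac14,\frac12)$;
- $\Phi''=16$ on $(0,\frac12)$;
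- $\zeta''=\Phi''=0$ on $(\frac12,\infty)$.

Then $\zeta\ge0$, $\zeta=1$ on $[\frac12,\infty)$, and $0\le\xi\zeta'(\xi)\le1$.

For $J\subseteq[N]$ with $|J|\le k$, let $D(s)=c\sum_{i\in J}(s-t_i)_+$. Then $0\le D'\le\sigma$ and $0\le D(s)\le\sigma s$. Define
$$E(s,t)=D(s)\zeta(t/s)-\sigma s\Phi(t/s),\qquad Y^J_j(t)=Y_j^0(t)+E(t_j,t).$$
We have $\partial_t^2E\in[-32\sigma/s,0]$, and $\partial_t^2E=0$ for $t>s/2$. Hence $Y^J$ is an admissible trajectory from $x_0$.

For fixed $t$, the measure $\partial_s^2E$ consists of point masses $c\,\zeta(t/t_i)$ at $t_i$, $i\in J$, together with the density
$$-\frac{2D'\xi\zeta'}s+\frac{D(\xi^2\zeta''+2\xi\zeta')}{s^2}-\frac{\sigma\xi^2\Phi''}s,\qquad\xi=t/s.$$
This density vanishes for $\xi>\frac12$, and is at least $-10\sigma/s$ otherwise. We apply (1) in the variable $s$.

- If $t\ge t_{i+1}/2$, then $\langle E(\cdot,t)\rangle_i=c\,\mathbf 1_J(i)$.
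- If $t<t_{i+1}/2$, then $\langle E(\cdot,t)\rangle_i\ge-10\sigma\theta\omega\ge-0.055\,\omega$. In this case $t/t_i<0.55$, so half of (9) exceeds $0.1\,\omega>0.055\,\omega+c$.

In both cases,
$$\langle Y^J(t)\rangle_i\ge\frac\omega2(t/t_i-1)^2+c\,\mathbf 1_J(i).\tag{10}$$

*Step 3: Every $k$-group can be maintained.* By Farkas' lemma, each implied position constraint follows from an inequality
$$\sum_{i\in[N]}\lambda_i\big(\langle Y\rangle_i-c\big)\ge0,\qquad\lambda_i\ge0.\tag{11}$$
Given $k$ such inequalities, choose from each an index $i^*$ of largest weight. Let $J$ be the set of chosen indices. We claim that $Y^J$ satisfies all $k$ inequalities at every time $t$.

The time $t$ lies in the interior of $I_i$ for at most one index $i_0$. For every other $i$, the first term in (10) is at least $c$, so $\langle Y^J\rangle_i-c\ge c\,\mathbf 1_J(i)$. If there is no exceptional index, or if $i_0\in J$, then every term of (11) is nonnegative. Otherwise $i^*\ne i_0$, and the sum is at least $c\lambda_{i^*}-c\lambda_{i_0}\ge0$. Thus $x_0\in\mathcal A_k$.

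*Step 4: The full set cannot be maintained.* Suppose that $Y$ starts from $x_0$, stays in $\mathcal Q$, and has $|\ddot Y_j|\le(1+\varepsilon)/t_j$. Let $W=Y-Y^\emptyset$. By (9) and the first case in Step 2, $\langle Y^\emptyset(t_i)\rangle_i=0$. Therefore $\langle W(t_i)\rangle_i\ge c$.

We now exchange the coordinate index with the time index. Let
$$Z_i=\frac{W_{i+1}(t_i)-W_i(t_{i+1})}{t_{i+1}-t_i}.$$
Expanding both sides by means of (1) gives the identity
$$\langle W(t_i)\rangle_i=\int\phi_i\ddot W_i\,dt+Z_i-Z_{i-1}.\tag{12}$$
On the support of $\phi_i$ we have $\ddot Y_i^\emptyset=1/t_i$, so the integral is at most $\varepsilon\omega$. Also $|W_j(t)|\le2t^2/t_j$, which gives
$$|Z_i|\le\frac{2(\theta^{-1}+\theta^2)}{\theta-1}\le\frac5{\theta-1}.$$
Summing (12) over $i\in[N]$ yields $N\varepsilon\omega/8\le10/(\theta-1)$. Both $\omega$ and $\theta-1$ are at least $2\beta$, so $N\le80/(9\varepsilon^2)$. This contradicts $N\ge9\varepsilon^{-2}$. ∎

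Since $\mathcal U_\varepsilon=(1+2\varepsilon)\mathcal U$ for a box, Theorems 1–2 show that the answer to Problem 1 is $\Theta(\varepsilon^{-3/2})$ as $\varepsilon\to0$. Equivalently, for position constraints and symmetric control sets, the worst-case factor of authority lost by checking $k$ implied constraints at a time is $1+\Theta(k^{-2/3})$ as $k\to\infty$.

### C. When a Viability Domain Is Required

Theorem 1 supplies a safe trajectory from every state of $\mathcal A_k$, but it does not assert that this trajectory stays in $\mathcal A_k$. We next obtain an invariant intersection by allowing the group size to depend on a range of time scales. The construction is a variable-step form of the Euler approximating system [17].

Assume that $0\in\mathcal V$ and that $\mathcal Q-\mathcal Q\subseteq T^2\mathcal U$ for some $T>0$. The latter holds whenever $\mathcal Q$ is bounded and $0\in\operatorname{int}\mathcal U$. Fix $\varepsilon\in(0,1]$ and a reaction time $\tau\in(0,T]$. Let $\Delta_i=\tau(1+2\varepsilon)^i$, and let $n\ge1$ be least with $\Delta_{n-1}\ge T$. Then
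$$n\le2+\varepsilon^{-1}\log(T/\tau).$$

For $p=(p_0,\dots,p_n)$ with $p_i\in\mathbb R^m$, define $(Gp)_i=(p_{i+1}-p_i)/\Delta_i$ for $i<n$, and $(Gp)_n=0$. For a closed convex set of states $\mathcal P$, let $\mathcal H(\mathcal P)$ consist of all states $(p_0,(Gp)_0)$ such that
$$(p_i,(Gp)_i)\in\mathcal P,\qquad(G^2p)_i\in\mathcal U,\qquad i=0,\dots,n.\tag{13}$$

**Theorem 3.** *Under these assumptions:*

1. *Each $\mathcal H(\mathcal P)$ is a viability domain contained in $\mathcal P$.*
2. *The intersection of $\mathcal H(\mathcal P)$ over all $(2n+2)$-groups equals $\mathcal H(\mathcal S)$. So does the intersection over all groups of at most $mn+1$ given constraints.*
3. *$\mathcal H(\mathcal S)$ contains every $(q,v)\in\mathcal S$ with $(q+\tau v,v)\in\mathrm{Viab}(\mathcal S,\mathcal U/(1+\varepsilon))$.*
4. *At each $x\in\mathcal H(\mathcal S)$, a single $u\in\mathcal U$ satisfies $\dot h(x,u)\le-h(x)/\tau$ for all affine functions $h$ that are nonpositive on $\mathcal H(\mathcal S)$.*

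*Proof.* The matrix $G$ has nonnegative off-diagonal entries and zero row sums, and $\tau\le\Delta_i$. Hence $e^{tG}$, $t\ge0$, and $I+\tau G$ are stochastic matrices that commute with $G$. Both therefore preserve (13).

With $p(t)=e^{tG}p$, the curve $p_0(t)$ has velocity $(Gp(t))_0$ and acceleration $(G^2p(t))_0\in\mathcal U$. This proves 1. Applying $I+\tau G$ shows that $x+\tau(v,u)\in\mathcal H(\mathcal S)$ for $u=(G^2p)_0$. This proves 4.

For 2, $\mathcal H(\mathcal S)$ clearly lies in both intersections. Conversely, fix $x$ in either intersection. The tuples $p$ with $(p_0,(Gp)_0)=x$ and all $(G^2p)_i\in\mathcal U$ form a nonempty compact convex set of dimension at most $mn$. The two arguments of Lemma 1, applied to its image under $p\mapsto(p_i,(Gp)_i)_{i=0}^n$, show that this image meets $\mathcal S^{n+1}$.

For 3, apply zero input for time $\tau$ and then follow a safe trajectory with inputs in $\mathcal U/(1+\varepsilon)$. By convexity, the whole trajectory lies in $\mathcal S$. Let $p_i$ be its position at time $\Delta_0+\dots+\Delta_{i-1}$. Then $(Gp)_0=v$, and each $(Gp)_i$ is an average velocity or zero, so it lies in $\mathcal V$. For $i\le n-2$, (1) gives
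$$(G^2p)_i\in\frac{\Delta_i+\Delta_{i+1}}{2\Delta_i}\cdot\frac{\mathcal U}{1+\varepsilon}=\mathcal U.$$
Finally, $(G^2p)_{n-1}=(p_{n-1}-p_n)/\Delta_{n-1}^2\in\mathcal U$ and $(G^2p)_n=0$. ∎

**Remark 2.** Suppose $\mathcal U$ is a polytope and there are finitely many given constraints, all affine. Then each $\mathcal H(\mathcal P)$ is a polyhedron, and the groups of given constraints produce finitely many affine CBFs. By statement 4, the quadratic program that imposes all of their CBF conditions is feasible throughout $\mathcal H(\mathcal S)$.

### D. When the Relative Degree Exceeds Two

Now consider $q^{(r)}=u$ with $\mathcal U=[-1,1]^m$ and position constraints only. Let $k^*(r,m)$ be the least $k$ for which some finite $C=C(r,m)$ gives
$$\mathcal A_k\subseteq\mathrm{Viab}(\mathcal S,C\mathcal U)$$
for every closed convex $\mathcal Q\subseteq\mathbb R^m$. Theorem 1 gives $k^*(2,m)\le60$.

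For $r\ge3$, the unforced motion can follow a parabola. We use this to make fixed constraints act as though they were imposed only at chosen instants. The nested clusters in the next lemma are modeled on sharpness examples for Lipschitz selections [13].

**Lemma 3.** *Let $r\ge2$, $d\ge0$, $C>0$, and $N=(r+1)^d$. There exist $c>0$ and, for $i\in[N]$, distinct times $s_i\in(1,2)$, affine functions $g_i:\mathbb R^d\to\mathbb R$, and smooth curves $y^i$ supported in $(1,2)$ with $\|(y^i)^{(r)}\|_\infty\le1$, such that:*

*(a) $g_i(y^j(s_i))<0$ whenever $i\ne j$;*

*(b) $\max_ig_i(y(s_i))\ge c$ for every curve $y$ with zero initial state and $\|y^{(r)}\|_\infty\le C$.*

*Proof.* For $d=0$, take $g_1=c=1$. To pass from $d$ to $d+1$, add a coordinate $w$. Replace each pair $(s_i,g_i)$ by the $r+1$ pairs
$$\big(s_i+l\delta,\ \ g_i(y)+(-1)^l\delta^{1/2-r}w\big),\qquad l=0,\dots,r,$$
where $\delta>0$ is small.

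For (b), choose $i$ with $g_i(y(s_i))\ge c$. Average its $r+1$ new function values with weights $2^{-r}\binom rl$. The derivative of $y$ is uniformly bounded on $[0,2]$, so the $y$ terms contribute at least $c-O(\delta)$. The $r$th difference of $w$ has magnitude at most $C\delta^r$, so the $w$ terms contribute $O(\delta^{1/2})$. Thus (b) holds with $c/2$ for small $\delta$.

For (a), fix a new index $(j,l_0)$ and a number $\Gamma>\sup_t|g_j(y^j(t))|$. Let $\pi$ be the polynomial of degree at most $r-1$ with $(-1)^l\pi(l)=-\Gamma$ for the $r$ indices $l\ne l_0$. Let $\chi_j$ be a fixed smooth function supported in $(1,2)$, equal to 1 near $s_j$ and to 0 near the other $s_i$. Use the curve $(y^j,w)$, where
$$w(t)=\delta^{r-1/2}\,\pi\big((t-s_j)/\delta\big)\,\chi_j(t).$$
Since $\deg\pi\le r-1$, we have $w^{(r)}=O(\delta^{1/2})$. The values indexed by $(j,l)$ with $l\ne l_0$ are negative by the choice of $\pi$. Those indexed by $(i,l)$ with $i\ne j$ are negative for small $\delta$, by continuity and because $w=0$ there. ∎

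For the upper bound we use the following published result. Here $\|F\|_{r}$ is the largest essential supremum of the derivatives of $F\in C^{r-1,1}(\mathbb R,\mathbb R^m)$ of orders $0$ through $r$.

**Lemma 4** ([11], with the number $2^{rm}$ from [12]). *Let $\mathcal K(s)\subseteq\mathbb R^m$ be closed and convex for each $s$ in a set $\mathcal E\subseteq\mathbb R$. Suppose that for every set of at most $2^{rm}$ points of $\mathcal E$, some $F$ with $\|F\|_r\le M$ satisfies $F(s)\in\mathcal K(s)$ at those points. Then some $F$ with $\|F\|_r\le C(r,m)M$ does so on all of $\mathcal E$.*

**Theorem 4.** *For $r\ge3$ and $m\ge3$,*
$$(r+1)^{m-2}\le k^*(r,m)\le2^{rm}.$$

*Proof.* *Lower bound.* Fix $C$, and apply Lemma 3 with $d=m-2$. Let $\Gamma$ bound $|g_i(y^j(t))|$ for all $i,j,t$. Choose $\rho\in(0,\frac12)$ so small that the intervals $[s_i-\rho,s_i+\rho]$ are disjoint and, on the $i$th interval,
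$$g_i(y^j(t))\le-\frac{\rho\Gamma}{1-\rho}\qquad\text{for all }j\ne i.$$
Let $\Lambda=\Gamma/\rho^3$. Write $q=(y,z_1,z_2)$. For a large number $X$, define $\mathcal Q$ by
$$g_i(y)\le\Lambda\Big(\frac{z_2-2s_iz_1}X+s_i^2\Big),\qquad i\in[N].\tag{14}$$
Let $x_0$ be the initial state of the curve $(0,Xt,Xt^2)$, which is unforced because $r\ge3$. The trajectories $(y^j(t),Xt,Xt^2)$ are admissible, and along them the right side of (14) equals $\Lambda(t-s_i)^2$.

Every nontrivial implied constraint follows from a combination of (14) with weights $\lambda_i\ge0$ summing to 1. We claim that trajectory $j$ satisfies this combination whenever $\lambda_j\le\frac12$, that is,
$$\sum_i\lambda_ig_i(y^j(t))\le\Lambda\sum_i\lambda_i(t-s_i)^2\qquad\text{for all }t\ge0.$$
If the indices with $|t-s_i|>\rho$ carry weight at least $\rho$, then the right side is at least $\Gamma$. Otherwise, a single index with $|t-s_i|\le\rho$ has weight greater than $1-\rho$. This index is not $j$, so the left side is at most $-\rho\Gamma+\rho\Gamma=0$. The claim follows.

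Each implied constraint therefore excludes at most one of the $N$ trajectories, and so $x_0\in\mathcal A_{N-1}$.

With inputs in $C\mathcal U$, the coordinates $z_1,z_2$ differ from their unforced values by at most $C2^r$ on $[0,2]$. At time $s_i$, the right side of (14) is thus at most $5\Lambda C2^r/X$, which is less than $c$ for large $X$. By Lemma 3(b), $x_0\notin\mathrm{Viab}(\mathcal S,C\mathcal U)$. Since $C$ was arbitrary, $k^*\ge N$.

*Upper bound.* Let $x_0\in\mathcal A_k$ with $k=2^{rm}$, and let $q^0$ be its unforced motion. The separation argument of Lemma 1, using positions only, gives an admissible trajectory that lies in $\mathcal Q$ at any $k$ prescribed times.

For $a=2^j$, $j\in\mathbb Z$, let $\mathcal K(s)=(\mathcal Q-q^0(as))/a^r$ on $\mathcal E=[1,4]$. For any admissible trajectory $q$, the function $(q(as)-q^0(as))/a^r$ has derivatives of orders $0$ through $r$ bounded on $[0,5]$, uniformly in $a$. After multiplication by a fixed cutoff equal to 1 on $[1,4]$, these functions satisfy the hypothesis of Lemma 4.

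We obtain curves $\gamma_j:[2^j,2^{j+2}]\to\mathcal Q$ with $(\gamma_j-q^0)^{(i)}=O(t^{r-i})$ for $0\le i\le r$. Take a smooth partition of unity $\chi(t/2^j)$ subordinate to these intervals, and let $\gamma=\sum_j\chi(t/2^j)\gamma_j$. Then $\gamma\in\mathcal Q$ by convexity. The product rule gives $(\gamma-q^0)^{(i)}=O(t^{r-i})$, with constants depending only on $r$ and $m$. Hence $\gamma$ starts from $x_0$ and has inputs in $C(r,m)\,\mathcal U$. ∎

**Remark 3.** The assumption $0\in\mathcal U$ cannot be dropped from Theorem 1. Take $r=2$ and shift the box by $(0,\dots,0,2X)$, so that its center generates the curve $(0,Xt,Xt^2)$. The lower-bound proof then shows that groups of $3^{m-2}-1$ implied constraints do not suffice for any fixed $\varepsilon$.

## IV. Application to Nonlinear Second-Order Systems

Consider the fully actuated system
$$\dot q=v,\qquad\dot v=f(q,v)+g(q)u,\qquad u\in\mathcal U,\tag{15}$$
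and let $\mathcal F(x)=f(q,v)+g(q)\mathcal U$. The trajectories of (15) need not form a convex set, so Lemma 1 is unavailable. Replacing it by a covering argument gives a group size that depends on the dimension, but still not on the safe set. All norms in this section are Euclidean.

**Theorem 5.** *Suppose that $B\ge1$ bounds the elements of $\mathcal F(x)$, the Hausdorff Lipschitz constant of $\mathcal F$, and $\|g(q)^{-1}\|$, globally. Let $T\le B$ and $\|v_0\|\le B$. There is a constant $C=C(B)$ with the following property, for every $\varepsilon\in(0,1]$ and every nonempty closed convex $\mathcal Q$. If every $\lceil(C/\varepsilon)^{3m+2}\rceil$ implied position constraints can be maintained together on $[0,2T]$ from $x_0=(q_0,v_0)$, then $q$ can be kept in $\mathcal Q$ on $[0,T]$ by inputs within distance $\varepsilon$ of $\mathcal U$.*

*Proof.* All implicit constants depend only on $B$. Let $\beta\le1/3$, $n=\lceil6\beta^{-2}\rceil$, and $L=n\log\theta\ge12/\beta$. Use the grid (3) with $t_n=T$. Then $t_{n+1}\le2T$ and $t_0=Te^{-L}=O(\beta)$.

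Every admissible position at time $t_i$ lies within $Bt_i^2/2$ of $q_0+t_iv_0$. Choose a $\beta^3t_i^2$-net of this ball with at most $(1+B\beta^{-3})^m$ points. For each net point $z\notin\mathcal Q$, with nearest point $z'\in\mathcal Q$, impose the implied constraint $(z-z')\cdot(q-z')\le0$. The distance from $z$ to this half-space equals its distance to $\mathcal Q$. Hence any point of the ball that satisfies all these constraints lies within $2\beta^3t_i^2$ of $\mathcal Q$.

For each $j\le0$, impose these constraints for all $i$ with $|i-jn|\le n+1$. Their number is at most
$$(2n+3)(1+B\beta^{-3})^m.\tag{16}$$
Take a trajectory that maintains them, and sample it at the times $t_i$, $i\le n+1$. Project the samples in the window onto $\mathcal Q$, and let $\gamma_j$ be the rounding. It starts from $x_0$ and lies in $\mathcal Q$ on $[t_{(j-1)n},t_{(j+1)n}]$.

The projections change the slopes near $t_i$ by $O(\beta^2t_i)$, and so change (4) by $O(\beta)$. Thus, for $t\in I_i$, the acceleration $\ddot\gamma_j(t)$ is within $O(\beta)$ of an average of the trajectory's accelerations over $[t_{i-1},t_{i+1}]$. Throughout that interval, the trajectory's state is within $O(\beta)$ of $(\gamma_j(t),\dot\gamma_j(t))$. Since $\mathcal F$ is Lipschitz with convex values,
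$$\operatorname{dist}\big(\ddot\gamma_j,\mathcal F(\gamma_j,\dot\gamma_j)\big)=O(\beta).\tag{17}$$

Define $\gamma$ by (6) on $(0,t_0]$, and let $\gamma=\gamma_0$ on $[t_0,T]$. Then $\gamma$ starts from $x_0$ and stays in $\mathcal Q$. The accelerations $\ddot\gamma_j$ are uniformly bounded, so $2\dot\chi\dot d+\ddot\chi d=O(1/L)=O(\beta)$ in (8). On $(0,t_0]$, all the states involved lie within $O(\beta)$ of $x_0$. There, $\ddot\gamma$ is within $O(\beta)$ of the convex set $\mathcal F(x_0)$. It follows that (17) holds for $\gamma$ almost everywhere on $[0,T]$.

The input $u=g(\gamma)^{-1}(\ddot\gamma-f(\gamma,\dot\gamma))$ is therefore within $O(\beta)$ of $\mathcal U$. Taking $\beta$ to be a sufficiently small multiple of $\varepsilon$ makes this distance at most $\varepsilon$, and (16) is then at most $(C/\varepsilon)^{3m+2}$. ∎

## V. Conclusion

For a double integrator with convex constraints, groups of $\Theta(\varepsilon^{-3/2})$ implied constraints are sufficient, and in the worst case necessary, to recover the viability kernel up to a fraction $\varepsilon$ of the input and velocity limits. When the relevant time scales are bounded, group-by-group design also produces a near-maximal viability domain. At relative degree three and above, the group size required for any uniform guarantee is exponential in the dimension. Open questions include the optimal exponent for Euclidean input bounds, the exact value of $k^*(r,m)$, and whether the dependence on $T/\tau$ in Theorem 3 can be removed.
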